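# A Gap Theorem for Non-Adaptive Agnostic Active Learning of Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A single index model $f(\langle w,x\rangle)$ with a Lipschitz link can be learned from $\tilde O(d)$ labels, all requested in advance from an $n\times d$ data matrix $X$. The resulting loss is within a constant factor of that of any comparator $w$, plus $\varepsilon\|Xw\|^2$. We determine how far the Lipschitz assumption in this guarantee can be relaxed. For every known measurable link, one of two things happens to non-adaptive learners. Either $d\,e^{O(\sqrt{\log d})}\log^3(2n)$ labels suffice at each fixed $\varepsilon$, or $\Omega(d^2)$ labels are necessary at every small enough $\varepsilon$. An explicit inequality on $f$ decides which, and both ends of the gap are attained. We also find the non-adaptive complexity, up to logarithmic factors, of scale-invariant Sobolev classes when $\varepsilon$ is small but not exponentially small in $d$. With one square-integrable derivative it is $\min\{d/\varepsilon^2,\,d^{3/2}/\varepsilon\}$, whether or not the link is known. On these classes, a second round of queries lowers the cost to $\tilde O(d/\varepsilon)$.

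**Keywords:** active learning, single index models, lower bounds, leverage scores

## 1. Introduction

A single index model composes a linear form $\langle w,x\rangle$ on $\mathbb R^d$ with a link $f:\mathbb R\to\mathbb R$. Such models are used as surrogates for expensive simulations. There one wants few labels, and one prefers to choose them all beforehand so that the simulations can run in parallel.

For a known Lipschitz link, Gajjar et al. (2023a) achieved this under adversarial noise with $\tilde O(d^2)$ labels. Gajjar et al. (2023b), our starting point, lowered the count to $\tilde O(d)$ and gave a bound of $\tilde O(d^{3/2})$ for an unknown Lipschitz link. Gajjar et al. (2024) obtained $\tilde O(d/\varepsilon^2)$ in both settings. Li and Tai (2025) and In et al. (2026) reduced the approximation factor to $1+\varepsilon$ and treated $\ell_p$ losses.

All these results need a Lipschitz link. Yet thresholds, shocks and rounding produce jumps, and power laws produce unbounded slopes. Gajjar et al. (2023b, Section 3.1) themselves name polynomials and Sobolev spaces as alternatives. We ask which links still admit a near-linear bound.

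### 1.1 Contribution

**Problem 1.** *We are given $X\in\mathbb R^{n\times d}$ with rows $x_j$, a class $\mathcal F$ of links, and query access to $y\in\mathbb R^n$. How many entries of $y$ must be read to approximately minimise $\mathcal L(f,w)=\|f(Xw)-y\|^2$ over $f\in\mathcal F$ and $w\in\mathbb R^d$?*

An algorithm is *non-adaptive* if it chooses its queries, possibly at random, before it sees any label. The standard choice relies on the following scores.

**Definition 2** (Leverage score)**.** *For a matrix $Y$, let $\tau_j(Y)=\sup_{Yh\ne0}(Yh)_j^2/\|Yh\|^2$. These scores sum to the rank of $Y$.*

For the accuracy goal of Section 3.2, we prove the following.

- **A gap.** At small fixed accuracy, the non-adaptive complexity of a known measurable link is either at most $d^{1+o(1)}\log^3(2n)$ or at least $\Omega(d^2)$. Every discontinuous link is of the second kind. A similar gap holds for an unknown link from any class with $|f(t)|\le|t|$.
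- **Sharp Sobolev rates.** Suppose $|f'|^q$ has average at most one on every interval centred at zero. For $e^{-d/40}\le\varepsilon\le1/5000$, the non-adaptive complexity is $\frac d\varepsilon\min\{d^{1/q},\varepsilon^{-1/(q-1)}\}$ up to logarithmic factors. Leverage score sampling attains it.
- **A quadratic gain from adaptivity.** Two rounds need only $\tilde O(d/\varepsilon)$ labels on all these Sobolev classes. This covers the thresholded ReLU $t\,\mathbf 1[t>1]$, for which one round needs $\Omega(d^2)$.

The closest earlier lower bounds concern Lipschitz links. Gajjar et al. (2023a) need exponentially many labels once the additive error is removed. Li and Tai (2025) prove $\Omega(d/\varepsilon^2)$ for the factor $1+\varepsilon$, and In et al. (2026) prove superlinear bounds for $\ell_p$ losses with $p>2$. To our knowledge, no bound superlinear in $d$ was known for squared loss with the additive term, and the links with near-linear complexity had not been characterised. Our criterion is related to the auto-Lipschitz condition that Jambulapati et al. (2024) use for sparsification.

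**Organization.** Sections 2 and 3 set up the problem, and Section 4 states the results. Full proofs are in the appendices.

## 2. Notation

Links act on vectors entrywise, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $\partial_\delta f(t)=f(t+\delta)-f(t)$. The least number of $\ell_\infty$ balls of radius $\gamma$ that cover $\mathcal G$ is $\mathcal N(\mathcal G,\gamma)$.

The symbol $\lesssim$ hides universal constants. The symbol $\tilde O$ also hides powers of logarithms of $n$, $d$, $1/\varepsilon$ and the other parameters displayed. Throughout, $d\ge2$ and $0<\varepsilon\le1$.

## 3. Preliminaries

### 3.1 Assumption on the function class

**Definition 3** (Tame links)**.** *A class $\mathcal F$ is tame if for every $\eta>0$ there is $A_\eta<\infty$ such that*
$$|\partial_\delta f(t)|\le\eta|t|+A_\eta\big(|\partial_\delta f(s)|+|s|+|\delta|\big)\qquad\text{for all }f\in\mathcal F,\ s,t,\delta\in\mathbb R.\tag{1}$$
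*A link $f$ is tame if $\{f\}$ is.*

Lipschitz links are tame, and so are some links of unbounded slope (Proposition 6). Lemma 15 shows that a measurable link is not tame if it is discontinuous, a polynomial of degree at least two, or a power $|t|^a$ or $\mathrm{sign}(t)|t|^a$ with $0<a\ne1$.

For $1<q<\infty$, let $\mathcal W_q$ consist of the locally absolutely continuous $f$ with $f(0)=0$ and
$$\frac1{2r}\int_{-r}^r|f'|^q\le1\qquad\text{for all }r>0.$$
Let $\mathcal W_\infty$ be the 1-Lipschitz links vanishing at zero. Let $\mathcal W_1$ be the links vanishing at zero whose total variation on each $[-r,r]$ is at most $2r$, with jumps allowed.

Then $\mathcal W_\infty\subset\mathcal W_q\subset\mathcal W_1$. Members of $\mathcal W_1$ satisfy $|f(t)|\le2|t|$, and $\mathcal W_1$ contains every monotone link with $|f(t)|\le|t|$.

### 3.2 Accuracy goal

**Definition 4** (Accurate prediction)**.** *A vector $v\in\mathbb R^n$ is $(C,\varepsilon)$-accurate if*
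$$\|v-y\|^2\le\inf_{f\in\mathcal F,\,w\in\mathbb R^d}\big\{C\,\mathcal L(f,w)+\varepsilon\|Xw\|^2\big\}.$$

Gajjar et al. (2023b) state this inequality only at a minimiser of $\mathcal L$. We require it at every comparator, since for general links a minimiser need not exist. The analysis of Gajjar et al. (2024) already gives this form for Lipschitz links. Our lower bounds with noiseless labels also hold for the original form, with a minimiser of least norm.

We say that $m$ labels *suffice* if, for every $X$ and $y$, an algorithm reading at most $m$ labels returns with probability at least $0.99$ a pair $\hat f\in\mathcal F$, $\hat w\in\mathbb R^d$ for which $\hat f(X\hat w)$ is $(C_0,\varepsilon)$-accurate. Here $C_0$ is a universal constant.

Our lower bounds hold for every fixed $C\ge1$, for success probability $2/3$, and for arbitrary output vectors. Running time is unrestricted.

### 3.3 Subsampled regression

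Given a probability vector $p$, draw $j_1,\dots,j_m$ independently from $p$. Let $S$ have rows $e_{j_i}^\top/\sqrt{mp_{j_i}}$, so that $\mathbb E\|Sv\|^2\le\|v\|^2$ for every $v$. *Leverage score sampling* takes $p_j\propto\tau_j(X)$.

Following Gajjar et al. (2024), we return a near-minimiser of
$$\|Sf(Xw)-Sy\|^2+\varepsilon\|Xw\|^2.\tag{2}$$
A *near-minimiser* has value at most twice the infimum. One exists in all our upper bounds. Indeed, if the infimum is zero, then $w=0$ attains it, because the links concerned are equicontinuous at zero.

## 4. Main results

### 4.1 The case of fixed $f$

**Theorem 5** (Gap theorem)**.** *Let $\mathcal F=\{f\}$, where $f:\mathbb R\to\mathbb R$ is Lebesgue measurable.*

*(a) If $f$ is tame, then for every $\varepsilon$,*
$$K_{f,\varepsilon}\;d\;e^{K_f\sqrt{\log d}}\,\log^3(2n)$$
*non-adaptive labels suffice. The constants depend only on their subscripts. The labels are drawn from a distribution that depends only on $X$.*

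*(b) If $f$ is not tame, there is $\varepsilon_f>0$ such that, for all $d$ and all $\varepsilon\le\varepsilon_f$, every non-adaptive algorithm needs more than $\lfloor d/2\rfloor^2/8$ labels. The hard matrix has $\lfloor d/2\rfloor^2$ rows and does not depend on $f$.*

**Optimality of the gap.** By Theorem 8 below, $\tilde O(d^2/\varepsilon)$ labels suffice for the thresholded ReLU. So the exponent in (b) cannot be raised. The unusual factor in (a) is also necessary.

**Proposition 6.** *The link $f(t)=t\exp\sqrt{\log\max\{|t|,e\}}$ is tame. For all large $d$ and every $\varepsilon$, it requires at least $d\,e^{\sqrt{\log d}}$ labels on a matrix with at most $d^2$ rows, even with adaptive queries.*

**Proof technique.** The hard matrix in (b) is the incidence matrix of a complete bipartite graph. A violation of (1) lets us store $\lfloor d/2\rfloor$ bits on the edges at one vertex, which the learner cannot identify in advance. A little noise erases the bits everywhere else.

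Part (a) says that this one matrix is the only obstruction. We show that (1) forces $f$ to be coarsely bi-Lipschitz on each interval $[-r,r]$, with some slope $\lambda(r)$. The slope may be unbounded, but it changes by a factor of only $e^{O(\sqrt{\log Z})}$ when $r$ changes by a factor $Z$. After rescaling the rows by their slopes, we can localise the estimator to a region where a Lipschitz analysis applies.

### 4.2 The case of unknown $f$

**Theorem 7** (Gap theorem for classes)**.** *Let $\mathcal F$ be any class of links with $|f(t)|\le|t|$. If $\mathcal F$ is tame, then $K_{\mathcal F,\varepsilon}\cdot\tilde O(d)$ leverage score samples suffice for every $\varepsilon$. Otherwise the conclusion of Theorem 5(b) holds, with some $\varepsilon_{\mathcal F}>0$.*

Exponents between one and two do appear once $\varepsilon$ is allowed to shrink with $d$. Put
$$m_q(d,\varepsilon)=\frac d\varepsilon\,\min\big\{d^{1/q},\ \varepsilon^{-1/(q-1)}\big\},$$
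with $m_1=d^2/\varepsilon$ and $m_\infty=d/\varepsilon$. Constants in label counts may depend on $q$.

**Theorem 8** (Sobolev links)**.** *Fix $1\le q\le\infty$.*

*(a) For every $\mathcal F\subseteq\mathcal W_q$, $\tilde O(m_q(d,\varepsilon))$ leverage score samples suffice.*

*(b) Let $e^{-d/40}\le\varepsilon\le1/5000$. There are a monotone $f\in\mathcal W_q$ and a matrix with at most $d^2/\varepsilon$ rows on which every non-adaptive algorithm needs $\Omega(m_q(d,\varepsilon))$ labels. This holds even when $f$ is known and the labels are noiseless.*

**Near-optimality.** In this range, the sampling rule of Gajjar et al. (2023b) is optimal up to logarithmic factors among non-adaptive methods on the whole Sobolev scale. For $q=2$ and $\varepsilon\le d^{-1/2}$, the rate is $d^{3/2}/\varepsilon$. Only at the Lipschitz endpoint is the rate $d/\varepsilon$.

**Theorem 9** (Two rounds)**.** *For every $\mathcal F\subseteq\mathcal W_1$, $\tilde O(d/\varepsilon)$ labels queried in two rounds suffice. In the range of Theorem 8(b), some known link in $\mathcal W_\infty$ needs $\Omega(d/\varepsilon)$ noiseless labels with any number of rounds.*

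**Proof technique.** The lower bound in Theorem 8 hides bits on a steep ramp of the link. The upper bounds count level sets. In Theorem 9, the first round learns an envelope for $|y|$, which is a Lipschitz problem however rough the link is. The second round samples according to that envelope.

## 5. Conclusion

Among known measurable links, tameness is exactly the condition for almost-linear non-adaptive learning at every fixed accuracy. Without it, the cost is at least quadratic. We do not know the corresponding classification for adaptive algorithms, and Theorem 9 shows that it is different.

## Appendix A. Preliminaries

All our lower bounds rest on the following lemma.

**Lemma 10.** *Let $\kappa\ne0$.*

*(a) Suppose $X$ contains $N$ disjoint clusters of $k$ rows. For $b\in[N]$ and $\sigma\in\{0,1\}^k$, let $y^{b,\sigma}$ equal $a+\kappa\sigma_i$ on the $i$-th row of cluster $b$, and let its other entries be independent of $\sigma$. A non-adaptive algorithm that achieves $\|v-y\|^2<k\kappa^2/16$ with probability $2/3$ on each such target reads more than $Nk/8$ labels.*

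*(b) An adaptive algorithm that achieves $\|v-y\|^2<\kappa^2/2$ with probability $2/3$ on each target $y=\kappa e_b$, $b\in[N]$, reads at least $2N/3-1$ labels.*

**Proof.** (a) Suppose it reads at most $Nk/8$ labels, and draw $b,\sigma$ uniformly. By Markov's inequality, with probability at least $3/4$, at least $k/2$ rows of cluster $b$ go unread. Given $b$, the algorithm's coins and the labels read, the bits on those rows are uniform. For each such bit, one of its two values makes the error on that row at least $|\kappa|/2$. With probability at least $1/2$, at least half of the bits take that value. So the algorithm fails with probability at least $3/8>1/3$.

(b) Fix the coins and run the algorithm on $y=0$. It reads at most $m$ entries, and it gives the same output on $\kappa e_b$ for every unread $b$. That output is acceptable for at most one $b$. Averaging gives $(m+1)/N\ge2/3$. ■

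For the upper bounds we quote two standard facts. The first is the subspace embedding property (Woodruff, 2014), which also underlies active linear regression (Chen and Price, 2019). The second is the dual Sudakov inequality (Ledoux and Talagrand, 1991) for a maximum of $n$ linear forms. Rows with $p_j=0$ will always be zero rows, and we omit them.

**Lemma 11.** *Let $Y\in\mathbb R^{n\times d}$ satisfy $\tau_j(Y)\le Dp_j$ for all $j$.*

*(a) If $m$ is at least a large constant times $D\log(2d)$, then with probability $0.999$, $\frac12\|Yh\|\le\|SYh\|\le2\|Yh\|$ for all $h$.*

*(b) The set $\{((Yh)_j/\sqrt{p_j})_j:\|Yh\|\le1\}$ lies in $[-\sqrt D,\sqrt D]^n$. It contains a $\gamma$-net for $\ell_\infty$ of log-cardinality $O(D\log(2n)/\gamma^2)$.*

The next lemma is an optimistic-rate bound in the spirit of Srebro et al. (2010).

**Lemma 12.** *Let $\mathcal G\subset[-B,B]^n$, with $H\ge B^2\ge1$. Suppose $\log\mathcal N(\mathcal G,\gamma)\le H/\gamma^2$ for $\sqrt\varepsilon/4\le\gamma\le B$. If $m\ge H\varepsilon^{-1}\log^2(2B/\varepsilon)$, then with probability $0.999$,*
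$$\sum_jp_jg_j^2\lesssim\frac1m\sum_{i=1}^m g_{j_i}^2+\varepsilon\qquad\text{for all }g\in\mathcal G.$$

**Proof.** Let $u$ range over the $\ell\lesssim\log(2B/\varepsilon)$ levels $2^i\sqrt\varepsilon\le B$, $i\ge0$. At each level, fix a cover of radius $u/4$. If $g'$ is a centre covering $g$, then $E=\{j:|g'_j|>3u/4\}$ satisfies
$$\{|g|>u\}\subset E\subset\{|g|>u/2\}.$$
Let $\hat p$ be the empirical measure of the sample. The Chernoff bound gives $\Pr[\hat p(E)<p(E)/2]\le e^{-mp(E)/8}$. A union bound shows that with probability $0.999$, for all $g$ and $u$,
$$p(|g|>u)\le2\hat p(|g|>u/2)+\frac8m\Big(\frac{16H}{u^2}+\log(1000\ell)\Big).$$
Multiply by $u^2$ and sum over the levels. The last terms total $O(\varepsilon)$. To conclude, use $g_j^2\le\varepsilon+4\sum_uu^2\mathbf 1[|g_j|>u]$ and $\sum_uu^2\mathbf 1[|g_j|>u/2]\le6g_j^2$. ■

**Lemma 13.** *Let $\tau_j(Y)\le Dp_j$, $D,L\ge1$ and $R>0$. Let $\phi_1,\dots,\phi_n$ be fixed 1-Lipschitz functions vanishing at zero, and write $\phi(z)=(\phi_j(z_j))_j$. Suppose $m$ is at least a large constant times $L^2D\varepsilon^{-1}\log(2n)\log^2(2LD/\varepsilon)$. Then with probability $0.999$,*
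$$\|\phi(Yh)\|^2\lesssim\|S\phi(Yh)\|^2+\varepsilon R^2\qquad\text{whenever }\|Yh\|\le LR.$$

**Proof.** Apply Lemma 12 to $g_j=\phi_j((Yh)_j)/(R\sqrt{p_j})$. By Lemma 11(b), we may take $B=L\sqrt D$ and $H=O(L^2D\log(2n))$. ■

**Common setup.** In every upper bound we have $f(0)=0$, after shifting $f$ and $y$ in the case of Theorem 5. Fix a near-minimiser $(f^\circ,w^\circ)$ of $\mathcal L(f,w)+\varepsilon\|Xw\|^2$. Call its value $\mathcal E$, and put
$$R^2=2000\,\mathcal E/\varepsilon.$$
It is enough to reach loss $O(\mathcal E)$, since we can then divide $\varepsilon$ by a universal constant. If $\mathcal E=0$, then $y=0$ and our estimators return $Xw=0$. So assume $R>0$.

**Lemma 14.** *Let $v(f,w)\in\mathbb R^n$ be a residual map, fixed before $S$ is drawn, with $\|v(f^\circ,w^\circ)\|^2\le\mathcal L(f^\circ,w^\circ)$. Let $(\hat f,\hat w)$ be a near-minimiser of $\|Sv(f,w)\|^2+\varepsilon\|Xw\|^2$, and let $\Delta=v(\hat f,\hat w)-v(f^\circ,w^\circ)$. With probability $0.999$,*
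$$\|X\hat w\|\le R,\qquad\|Xw^\circ\|\le R,\qquad\|S\Delta\|\le2\sqrt\varepsilon R.\tag{3}$$
*Moreover, $\|\Delta\|^2\lesssim\varepsilon R^2$ implies $\|v(\hat f,\hat w)\|^2\lesssim\mathcal E$.*

**Proof.** By Markov's inequality, with probability $0.999$ the sampled objective at $(f^\circ,w^\circ)$ is at most $1000\mathcal E$. It is then at most $\varepsilon R^2$ at both pairs, which gives (3). The last claim is the triangle inequality. ■

Except in the proof of Theorem 9, we take $v(f,w)=f(Xw)-y$, which gives the estimator (2).

## Appendix B. Proof of Theorem 5

The upper bound depends on the following structural result, proved in Appendix B.1.

**Lemma 15** (Structure of tame links)**.** *Let $f$ be measurable and tame, with $f(0)=0$. Then $f$ is continuous, and $|f(t)|\le K_f|t|e^{K_f\sqrt{|\log|t||}}$ for $t\neq0$. Put*
$$\lambda(r)=1+r^{-1}\sup_{|t|\le r}|f(t)|.$$
*For every $\eta>0$ there is $\Gamma=K_{f,\eta}\,e^{K_f\sqrt{\log d}}\ge1$ such that, for all $b>0$ and $|s|,|t|\le b\sqrt d$,*
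$$\lambda(b)|s-t|\le\Gamma\big(|f(s)-f(t)|+|s|+|t|+b\big),\tag{4}$$
$$|f(s)-f(t)|\le\Gamma\lambda(b)|s-t|+\eta(|t|+b).\tag{5}$$

**Proof of Theorem 5(a).** *Sampling.* Let $\beta_j$ be the least integer power of two with $\beta_j^2\ge\tau_j(X)/d+1/n$. Then $1\le\sum_j\beta_j^2\le8$, and the $\beta_j$ take $O(\log(2n))$ values.

Group the rows by the value of $\beta_j$. Let $\tau'_j$ be the leverage score of row $j$ within the submatrix formed by its group, with $\tau_j'=0$ for a zero row. Sample with
$$p_j=\frac{\tau'_j+\beta_j^2}D,\qquad D=\sum_j(\tau'_j+\beta_j^2)\lesssim d\log(2n).$$

*Localisation.* Apply Lemma 15 with $\eta=\sqrt\varepsilon$. Put $b_j=R\beta_j$, and let $Y$ have rows $\lambda(b_j)x_j$. These multipliers are constant on each group. Hence both $\tau_j(Y)$ and $\tau_j(X)$ are at most $\tau'_j\le Dp_j$.

With probability $0.996$, the following all hold: the bounds (3), Lemma 11(a) for $X$ and for $Y$, and $\|Sb\|^2\le8000R^2$.

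If $\|Xw\|\le R$, then $\langle x_j,w\rangle$ lies in $I_j=[-b_j\sqrt d,b_j\sqrt d]$. So (4) applies in each row. For $h=\hat w-w^\circ$, it gives
$$\|Yh\|\le2\|SYh\|\le2\Gamma\big(\|S\Delta\|+\|SX\hat w\|+\|SXw^\circ\|+\|Sb\|\big)\lesssim\Gamma R.\tag{6}$$

*Lipschitz approximation.* Using the formula of McShane (1934), define
$$f_j(s)=\inf_{t\in I_j}\big\{f(t)+\eta(|t|+b_j)+\Gamma\lambda(b_j)|s-t|\big\}.$$
This function is $\Gamma\lambda(b_j)$-Lipschitz on $\mathbb R$. By (5), $f(s)\le f_j(s)\le f(s)+\eta(|s|+b_j)$ on $I_j$.

Let $\bar\Delta_j=f_j(\langle x_j,\hat w\rangle)-f_j(\langle x_j,w^\circ\rangle)$. On the event above, both $\|\Delta-\bar\Delta\|$ and $\|S(\Delta-\bar\Delta)\|$ are $O(\sqrt\varepsilon R)$.

Now $\bar\Delta=\phi(\Gamma Yh)$ for 1-Lipschitz functions $\phi_j$ that vanish at zero and do not depend on the sample. By (6), Lemma 13 applies to the matrix $\Gamma Y$ with $L=O(\Gamma^2)$. It gives
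$$\|\bar\Delta\|^2\lesssim\|S\bar\Delta\|^2+\varepsilon R^2\lesssim\varepsilon R^2.$$
Thus $\|\Delta\|^2\lesssim\varepsilon R^2$ with a universal constant, and Lemma 14 applies.

The number of samples is $O(\Gamma^4D\varepsilon^{-1}\log(2n)\log^2(2\Gamma D/\varepsilon))$. This is within the stated bound after the constants are enlarged. ■

**Proof of Theorem 5(b).** We prove this for any class $\mathcal F$ that is not tame. There is then $\eta\in(0,1]$ such that, for every $A$, some $f\in\mathcal F$ and $s,t,\delta$ satisfy
$$|\kappa|>\eta|t|+A\big(|\partial_\delta f(s)|+|s|+|\delta|\big),\qquad\text{where }\kappa=\partial_\delta f(t).$$

Let $k=\lfloor d/2\rfloor$. The rows of $X$ are $e_b+e_{k+i}$ for $b,i\in[k]$, and cluster $b$ consists of those containing $e_b$. Let $y^{b,\sigma}$ equal $f(t+\sigma_i\delta)=f(t)+\kappa\sigma_i$ on cluster $b$, and $f(s)$ elsewhere.

Consider the comparator with $w_b=t$, with $w_{b'}=s$ for the other $b'\le k$, and with $w_{k+i}=\sigma_i\delta$. It satisfies
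$$\begin{aligned}C\mathcal L(f,w)+\varepsilon\|Xw\|^2&\le Ck^2\,\partial_\delta f(s)^2+2\varepsilon kt^2+2k^2(s^2+\delta^2)\\&\le k\kappa^2\Big(\frac{2\varepsilon}{\eta^2}+\frac{(C+2)k}{A^2}\Big).\end{aligned}$$
For $\varepsilon\le\eta^2/64$ and large $A$, this is less than $k\kappa^2/16$. Lemma 10(a) with $N=k$ completes the proof. ■

If $f$ is constant near zero and discontinuous at some $t$, we may take $s=0$ and $\delta$ small. The labels are then noiseless. This applies to the thresholded ReLU.

### B.1 Proof of Lemma 15

Let $A=\max\{A_1,1\}$. The letter $K$ denotes constants that depend only on $f$.

**Step 1: continuity.** Fix $a>0$. For some integer $i$, the set
$$E=\{s\in[-a,a]:ia\le f(s)<(i+1)a\}$$
has positive measure. By the theorem of Steinhaus (1920), $E-E$ contains a neighbourhood of zero. For $\delta$ in that neighbourhood, choose $s$ with $s,s+\delta\in E$. Then (1) with $t=0$ gives $|f(\delta)|\le A(2a+|\delta|)$. Hence $f$ is continuous at zero.

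Taking $s=0$ in (1) now gives $\limsup_{\delta\to0}|\partial_\delta f(t)|\le\eta|t|$ for every $\eta$. So $f$ is continuous everywhere, and $\lambda$ is finite.

**Step 2: one slope at each scale.** We claim that for $s,t\in[-r,r]$,
$$|f(s)-f(t)|\le K\big(\lambda(r)|s-t|+r\big),\qquad\lambda(r)|s-t|\le K\big(|f(s)-f(t)|+r\big).\tag{7}$$
For $|u|\le r$ and $0<\delta\le2r$, condition (1) with base points $u$ and $0$ gives
$$|\partial_\delta f(u)|\le A(|f(\delta)|+3r),\qquad|f(\delta)|\le A(|\partial_\delta f(u)|+3r).\tag{8}$$
So it suffices to compare $|f(\delta)|$ with $\lambda(r)\delta$.

Suppose $|f(\delta)|>6Ar$. Then (8) gives $|\partial_\delta f(u)|\ge|f(\delta)|/(2A)$ throughout $[-r,r]$. By continuity, $\partial_\delta f$ has constant sign there. Summing $N=\lfloor2r/\delta\rfloor\ge r/\delta$ consecutive increments yields
$$2r\lambda(r)\ge|f(-r+N\delta)-f(-r)|\ge\frac r\delta\cdot\frac{|f(\delta)|}{2A}.$$
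In all cases, therefore, $|f(\delta)|\le4A\lambda(r)\delta+6Ar$. This proves the first half of (7), say with constant $K_1\ge1$.

For the second half, any point of $[-r,r]$ can be reached from zero by at most $r/\delta$ steps of length $\delta$ and one shorter step. Bound the full steps by (8) and the last one by the first half of (7). This gives
$$r\lambda(r)\le r+\frac r\delta A\big(|f(\delta)|+3r\big)+K_1\big(\lambda(r)\delta+r\big).$$
If $\delta\le r/(2K_1)$, rearranging gives $\lambda(r)\delta\le K(|f(\delta)|+r)$. For arbitrary $\delta\le2r$, apply this at the radius $r'=4K_1r$. Since $r\lambda(r)$ is increasing, $\lambda(r)\le4K_1\lambda(r')$, and (7) follows.

**Step 3: the slope varies slowly.** Let $\rho\le r$, and take $s=0$ in (7). Using $|t|\le\rho$ in the first half and $t=\rho$ in the second gives
$$\lambda(\rho)\le K(\lambda(r)+r/\rho),\qquad\lambda(r)\le K(\lambda(\rho)+r/\rho).$$
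So whenever $1/Z\le\rho/r\le Z$,
$$\lambda(\rho)+Z\le K(\lambda(r)+Z).\tag{9}$$
For $Z>1$, pass from $r$ to $\rho$ in $N=\lceil\sqrt{\log Z}\rceil$ geometric steps, and apply (9) with $Z^{1/N}$ at each step. We get $\lambda(\rho)\le K^N(\lambda(r)+Z^{1/N})$. Since $\lambda\ge1$ and $Z^{1/N}\le e^{\sqrt{\log Z}}$,
$$\lambda(\rho)\le Ke^{K\sqrt{\log Z}}\lambda(r).\tag{10}$$
Taking $r=1$ gives the growth bound in the lemma.

**Step 4: the two inequalities.** For (4), use the second half of (7) at $r=\max\{|s|,|t|,b\}\le b\sqrt d$. Then compare $\lambda(b)$ with $\lambda(r)$ by (10).

For (5), let $\delta=|s-t|\in(0,2b\sqrt d]$. Condition (1), with zero as its second base point, gives
$$|f(s)-f(t)|\le\eta|t|+A_\eta\lambda(\delta)\delta.$$
It remains to bound the last term by $\Gamma\lambda(b)\delta+\eta b$. Put $b_0=b/\lambda(b)$.

- If $\delta\ge b$, then (10) gives $\lambda(\delta)\le Ke^{K\sqrt{\log d}}\lambda(b)$.
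- If $b_0\le\delta\le b$, then (9) with $Z=\lambda(b)$ gives $\lambda(\delta)\le K\lambda(b)$.
- If $\delta=b_0/Z$ with $Z>1$, then the previous case and (10) give $\lambda(\delta)\le Ke^{K\sqrt{\log Z}}\lambda(b)$. Thus $A_\eta\lambda(\delta)\delta\le A_\eta Ke^{K\sqrt{\log Z}}b/Z$. This is at most $\eta b$ once $Z$ exceeds a threshold depending only on $f$ and $\eta$. Below that threshold, $\lambda(\delta)\le K_{f,\eta}\lambda(b)$.

The required bound holds in each case. ■

### B.2 Proof of Proposition 6

*Tameness.* Write $f(t)=tg(t)$, so that $g\le f'\le\frac32g$ almost everywhere. For $x\ge1$ and $a=\log g(\delta)\ge1$,
$$\log g(x\delta)\le\sqrt{a^2+\log x}\le a+\frac{\log x}{2a}.\tag{11}$$
In particular, $g(\delta/4)\ge g(\delta)/2$. At least half of any interval of length $|\delta|$ lies outside $(-|\delta|/4,|\delta|/4)$. Hence $|\partial_\delta f(s)|\ge|\delta|g(\delta)/4$ for every $s$.

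The right side of (11) is at most $a+2$ if $\log x\le4a$, and at most $\frac34\log x$ otherwise. So for $\delta\ne0$ and $x=1+|t|/|\delta|$,
$$|\partial_\delta f(t)|\le\tfrac32|\delta|\,g(x\delta)\le\tfrac32|\delta|\big(e^2g(\delta)+x^{3/4}\big).$$
Since $\frac32x^{3/4}\le\eta x+K_\eta$, condition (1) follows.

*Lower bound.* Let $t=\sqrt{d/(10\log d)}$ and
$$N=\Big\lfloor\frac{f(t)^2}{20C}\Big\rfloor=d\,e^{(\sqrt2-o(1))\sqrt{\log d}}\le d^2.$$
By Hoeffding's inequality, two random vectors in $\{\pm d^{-1/2}\}^d$ have inner product above $1/t$ in absolute value with probability at most $2d^{-5}$. So there are unit rows $x_1,\dots,x_N$ with $|\langle x_b,x_{b'}\rangle|\le1/t$ for all $b\ne b'$.

For the target $y=f(t)e_b$, the comparator $w=tx_b$ satisfies
$$C\mathcal L(f,w)+\varepsilon\|Xw\|^2\le Ce^2N+N+t^2<f(t)^2/2$$
when $d$ is large. Apply Lemma 10(b). ■

## Appendix C. Proofs of Theorems 7, 8 and 9

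Write $\alpha=1-1/q$. Every sampling distribution in this appendix satisfies $\tau_j(X)\le2dp_j$, and every link being learned satisfies $|f(t)|\le2|t|$.

Let $J=\{j:p_j\ge\varepsilon/(nd)\}$. Under (3), we have $|\Delta_j|\le4R\sqrt{2dp_j}$. So the rows outside $J$ contribute at most $32\varepsilon R^2$ to $\|\Delta\|^2$, and only the rows in $J$ need to be controlled. Let
$$\mathcal G_q=\Big\{\Big(\frac{f(\langle x_j,w\rangle)}{R\sqrt{p_j}}\Big)_{j\in J}:\ f\in\mathcal W_q,\ \|Xw\|\le R\Big\},$$
with vectors extended by zero outside $J$. Their entries are $O(\sqrt d)$.

**Lemma 16.** *For $\gamma>0$ and $u=1+\sqrt d/\gamma$,*
$$\log\mathcal N(\mathcal G_q,\gamma)=\tilde O\big(u+\min\{d,u^{2/\alpha}\}\big).$$
*For $q=1$, the minimum is read as $d$.*

**Proof.** First fix an ordering of the rows. Consider all $f\in\mathcal W_1$, but only those $w$ for which $\langle x_j,w\rangle$ is nondecreasing in that order. We show that these vectors have a cover of radius $\gamma/2$ and log-cardinality $\tilde O(u)$.

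Split $J$ into $O(\log(2nd/\varepsilon))$ groups, on each of which $\rho<\sqrt{p_j}\le2\rho$ for some $\rho$. Within a group, the sequence $f(\langle x_j,w\rangle)/(R\rho)$ has total variation and supremum at most $4\sqrt{2d}$.

Scan this sequence, and start a new block whenever the value moves more than $\gamma/4$ from the first value of the current block. There are $O(u)$ blocks. Replace each block by its first value, rounded to a multiple of $\gamma/2$. The error is at most $\gamma/2$, and there are $(2nu)^{O(u)}$ possible results. Multiplying entry $j$ by $\rho/\sqrt{p_j}\le1$ gives the claimed cover.

The hyperplanes $\langle x_i-x_j,w\rangle=0$ cut $\mathbb R^d$ into $(2n)^{O(d)}$ faces, and one ordering serves each face. This proves the bound $\tilde O(u+d)$.

For $q>1$, Hölder's inequality gives $|f(s)-f(t)|\le|s-t|^\alpha(2r)^{1-\alpha}$ on $[-r,r]$. So changing every $\langle x_j,w\rangle/(R\sqrt{p_j})$ by at most $\zeta$, within $\|Xw\|\le R$, changes the vector by at most $\zeta^\alpha(2\sqrt{2d})^{1-\alpha}$. Choose $\zeta$ to make this equal to $\gamma/2$. Lemma 11(b) gives a corresponding net of weights with log-cardinality $\tilde O(d/\zeta^2)=\tilde O(u^{2/\alpha})$. Use one ordering for each point of the net. ■

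**Lemma 17.** *Let $L\ge1$. Suppose each $f\in\mathcal F$ satisfies $|f(t)|\le2|t|$ and has an $L$-Lipschitz approximant $\bar f$ with $|f(t)-\bar f(t)|\le2\sqrt\varepsilon|t|$. Then $\tilde O(L^2d/\varepsilon)$ leverage score samples give loss $O(\mathcal E)$ with probability $0.99$.*

**Proof.** Form $\bar\Delta$ from $\Delta$ by replacing $\hat f$ and $f^\circ$ with their approximants. By (3) and Lemma 11(a), both $\|\Delta-\bar\Delta\|$ and $\|S(\Delta-\bar\Delta)\|$ are $O(\sqrt\varepsilon R)$.

The vector $(\bar\Delta_j/(R\sqrt{p_j}))_{j\in J}$ lies in a fixed translate of $L\mathcal G_\infty$. By Lemma 16, Lemma 12 applies to this set with $B=O(L\sqrt d)$ and $H=\tilde O(L^2d)$. Hence
$$\sum_{j\in J}\bar\Delta_j^2\lesssim\|S\bar\Delta\|^2+\varepsilon R^2\lesssim\varepsilon R^2.$$
So $\|\Delta\|^2\lesssim\varepsilon R^2$, and Lemma 14 applies. ■

**Proof of Theorem 7.** The lower bound was proved in Appendix B. If $\mathcal F$ is tame, take $\eta=\sqrt\varepsilon$ and $L=\max\{1,2A_\eta\}$. Condition (1) and $|f(\delta)|\le|\delta|$ give $|f(s)-f(t)|\le\eta|t|+L|s-t|$. Therefore
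$$\bar f(s)=\inf_t\{f(t)+\eta|t|+L|s-t|\}$$
is $L$-Lipschitz and lies between $f(s)$ and $f(s)+\eta|s|$. Apply Lemma 17. ■

**Proof of Theorem 8(a).** The vector $(\Delta_j/(R\sqrt{p_j}))_{j\in J}$ lies in a fixed translate of $\mathcal G_q$, which is bounded by $B=O(\sqrt d)$. For $\gamma\le B$ we have $\gamma u\lesssim\sqrt d$, so
$$\gamma^2\big(u+\min\{d,u^{2/\alpha}\}\big)\le\gamma^2\big(u+d^{1-\alpha}u^2\big)\lesssim d^{1+1/q}.$$
By Lemmas 16, 12 and 14, $\tilde O(d^{1+1/q}/\varepsilon)$ samples suffice. This settles $q=1$ and $q=\infty$.

For $1<q<\infty$, let $L=\varepsilon^{-1/(2(q-1))}$ and $\bar f(t)=\int_0^tf'\,\mathbf 1[|f'|\le L]$. Then
$$|f(t)-\bar f(t)|\le L^{1-q}\int_{-|t|}^{|t|}|f'|^q\le2\sqrt\varepsilon|t|.$$
By Lemma 17, $\tilde O(d\,\varepsilon^{-1-1/(q-1)})$ samples also suffice. ■

**Proof of Theorem 8(b).** Put $h=\lfloor d/2\rfloor$ and $c_0=1/5000$. Take any integer $1\le k\le h$ with $k^\alpha\le c_0/\varepsilon$. Set
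$$N=\lfloor c_0hk^{-\alpha}/\varepsilon\rfloor\ge h,\qquad\delta=\frac1{4\sqrt k},\qquad f(t)=\delta^\alpha\min\{1,(t-1)_+/\delta\}.$$
The derivative of $f$ is supported in $[1,1+\delta]$ and has $L^q$ norm one. So $f\in\mathcal W_q$.

*The matrix.* Draw $u_1,\dots,u_N$ uniformly from $\{\pm h^{-1/2}\}^h$. Some pair has inner product above $1/2$ with probability at most $\frac12N^2e^{-h/8}$. This is below $1/2$, because $N\le c_0he^{d/40}$. Also,
$$\mathbb E\,\frac1N\sum_{b,b'}\langle u_b,u_{b'}\rangle^2\le\frac{2N}h.$$
So we can fix vectors whose pairwise inner products are at most $1/2$ and for which this average is at most $4N/h$. Call $b$ *good* if $\sum_{b'}\langle u_b,u_{b'}\rangle^2\le8N/h$. At least $N/2$ indices are good.

Distribute $[N]$ evenly among $G=\lfloor h/k\rfloor$ groups, and let $g(b)$ be the group of $b$. Each group has at most $4kN/h$ members. Cluster $b$ consists of the rows
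$$(u_b,\ e_{g(b),i})\in\mathbb R^h\times\mathbb R^{Gk},\qquad i\in[k].$$
Pad with zero columns to reach dimension $d$.

*The targets.* For good $b$ and $\sigma\in\{0,1\}^k$, let $w=(u_b,\ \delta\sum_i\sigma_ie_{g(b),i})$ and $y=f(Xw)$. On cluster $b$, the labels are $\kappa\sigma_i$ with $\kappa=\delta^\alpha$. On every other row, the inner product is at most $3/4$ and the label is zero. Moreover,
$$\|Xw\|^2\le2k\cdot\frac{8N}h+2\delta^2k\cdot\frac{4kN}h\le\frac{17kN}h.$$
Since $\kappa^2\ge k^{-\alpha}/16$, we obtain
$$\varepsilon\|Xw\|^2\le17c_0k^{1-\alpha}<k\kappa^2/16.$$
As $\mathcal L(f,w)=0$, Lemma 10(a) applies to the good clusters. It gives a lower bound of $Nk/16=\Omega(dk^{1/q}/\varepsilon)$.

Finally, choose $k=\min\{h,\lfloor(c_0/\varepsilon)^{1/\alpha}\rfloor\}$, or $k=h$ if $q=1$. Since $q\alpha=q-1$, the bound is $\Omega(m_q(d,\varepsilon))$. ■

**Proof of Theorem 9.** For the lower bound, use the preceding construction with $q=\infty$, $k=1$ and $\sigma_1=1$. The targets are $e_b/4$, so Lemma 10(b) gives $N/3-1=\Omega(d/\varepsilon)$.

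*First round.* Use leverage score sampling with the residual
$$v_j(w)=\big(|y_j|-2|\langle x_j,w\rangle|\big)_+.$$
Since $|f^\circ(t)|\le2|t|$, we have $\|v(w^\circ)\|^2\le\mathcal L(f^\circ,w^\circ)$. Each $v_j$ is a 2-Lipschitz function of $\langle x_j,w\rangle$. Apply Lemma 14, and Lemma 13 with $Y=2X$ and $L=4$. From $\tilde O(d/\varepsilon)$ labels we obtain $w_1$ with $\|Xw_1\|\le R$ and $\|v(w_1)\|^2\lesssim\mathcal E$.

Put $a_j=2|\langle x_j,w_1\rangle|$, and let $T$ clip coordinate $j$ to $[-a_j,a_j]$. Then $\|a\|\le2R$, and $\|Ty-y\|^2=\|v(w_1)\|^2\lesssim\mathcal E$.

*Second round.* Condition on this outcome. Let $p$ be the average of the leverage score distribution and $(a_j^2/\|a\|^2)_j$. If $a=0$, use the former alone. Then $\tau_j(X)\le2dp_j$ and $a_j\le3R\sqrt{p_j}$.

Apply Lemma 14 to the residual $Tf(Xw)-Ty$. This is allowed because clipping is a contraction in each coordinate. For the same reason, the bound on the rows outside $J$ and the covering bound $\tilde O(u+d)$ of Lemma 16 both persist.

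The normalised differences are now bounded by $B=6$. For $\gamma\le6$ we have $\gamma^2(u+d)\lesssim d$, so Lemma 12 applies with $H=\tilde O(d)$. Thus $\tilde O(d/\varepsilon)$ further labels give a vector $z=T\hat f(X\hat w)$ with $\|z-Ty\|^2\lesssim\mathcal E$. It follows that $\|z-y\|^2\lesssim\mathcal E$.

*Output.* With no further queries, return a near-minimiser of $\|f(Xw)-z\|^2+\varepsilon\|Xw\|^2$ over $f\in\mathcal F$ and $w\in\mathbb R^d$. Comparison with $(f^\circ,w^\circ)$ shows that its value is $O(\mathcal E)$. Its loss against $y$ is therefore $O(\mathcal E)$ as well. The two rounds together fail with probability at most $0.004$. ■
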